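\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tte}{t_{\mathrm e}}
\newcommand{\tti}{t_{\mathrm i}}
\newcommand{\gte}{T_{\mathrm e}}
\newcommand{\gti}{T_{\mathrm i}}
\newcommand{\Lim}{\mathcal L}
\newcommand{\Tri}{\mathcal Y}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{nota}[theo]{Notation}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\begin{document}

\title[Limit sets for the Bayesian star paradox]
{Point, tripod or triangle:\\ limit sets for the Bayesian star paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
As sites generated by a three-taxon star tree accumulate, the posterior
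distribution of the three resolved trees moves inside a triangle. We show
that its set of limit points is almost surely the centre, a tripod, or the
whole triangle. An explicit integral test separates the last two cases. The
prior must be locally comparable to a product, but no regularity is required
of the law of the internal branch length.
\end{abstract}

\maketitle

\section*{Introduction}

Data generated by a star tree favour none of its resolutions on average, and
yet a Bayesian analysis may give one of them a posterior probability close
to $1$. This \emph{star paradox} was studied by Lewis, Holder and
Holsinger~\cite{LHH} and by Yang and Rannala~\cite{YR}. Steel and
Matsen~\cite{SM} proved that, for three taxa and smooth priors, it persists
for arbitrarily long sequences. Falconnet~\cite{F} extended their theorem to
\emph{tempered} priors, which may be discontinuous and are defined through an
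expansion of a distribution function near zero. Limit laws of the posterior
under regular priors were studied by Yang~\cite{Y}, Susko~\cite{S}, and Yang
and Zhu~\cite{YZ}.

These results concern the law of the posterior at one large sequence length.
We follow instead a single alignment to which sites keep being added, and we
ask which posterior distributions are approached again and again. For
instance, do the data keep rejecting one tree while hesitating between the
other two? We have not found this question in the literature.

Our main result answers it for every law of the internal branch length whose
support contains $0$, under a local comparability condition on the joint
prior. Exactly three limit sets occur. The first is the point
$(1/3,1/3,1/3)$, obtained when the prior has an atom at zero, as
in~\cite{LHH}. The second is the whole triangle of probability vectors, as one
expects for smooth priors. The third is the \emph{tripod} joining the centre
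of the triangle to its vertices: every tree is overwhelmingly supported
infinitely often, but the two losing trees are always asymptotically tied. We
give a necessary and sufficient condition for each case. The tripod and the
triangle can be distinguished neither by the limit law of the posterior nor by
an asymptotic equivalent of the prior distribution function at zero.

The proof uses mixtures of exponential martingales, whose link with the law of
the iterated logarithm is classical, see Robbins and Siegmund~\cite{RS}. The
closest work on this side is by Sato, Miyabe and Takemura~\cite{SMT}, who
match prior densities satisfying a monotonicity condition with upper class
functions for one sum. Here the prior is irregular, and the issue is whether
two negatively correlated mixtures are large at the same time.

Section~\ref{s:frame} sets up the model. Section~\ref{s:main} contains the
theorem and examples. Section~\ref{s:walk} states two tests for a planar
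random walk. Section~\ref{s:syn} reduces the theorem to two propositions,
which are proved in Section~\ref{s:proofs}. The examples are worked out in
Appendix~\ref{a:ex} and the two tests are proved in Appendix~\ref{a:walk}.

\section{Bayesian framework for a growing alignment}\label{s:frame}

We use the two-state symmetric model of~\cite{SM,F}. For $i=1,2,3$, let $R_i$
be the rooted tree on three taxa with outlier $i$, external branch length
$\tte$ and internal branch length $\tti$. A site has pattern $0$ if it is
constant. Otherwise it is \emph{variable}, and it has pattern $j$ if taxon $j$
differs from the other two. On $R_i$, pattern $0$ has probability $P_0$,
pattern $i$ has probability $P_1$, and each remaining pattern has probability
$P_2$, where
\begin{gather*}
4P_0=1+\ee^{-4\tte}+2\ee^{-4(\tte+\tti)},\qquad
4P_1=1+\ee^{-4\tte}-2\ee^{-4(\tte+\tti)},\\
4P_2=1-\ee^{-4\tte}.
\end{gather*}
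Fix $t>0$. The data are an infinite sequence of independent sites generated
on the star tree $(\tte,\tti)=(t,0)$. Let $N_j$ count the sites with pattern
$j$ among the first $n$.

The three trees have prior probability $1/3$ each, and their branch lengths
$(\gte,\gti)$ have a common prior law $\mu$. After $n$ sites, the posterior
probability of $R_i$ is
\[
\pi_i(n)\ \propto\ \int P_0^{N_0}P_1^{N_i}P_2^{\,n-N_0-N_i}\,\dd\mu .
\]

\begin{nota}
Let $\Delta$ be the triangle of probability vectors on $\{1,2,3\}$ and let
$o=(1/3,1/3,1/3)$. The tripod $\Tri$ is the set of points of $\Delta$ whose
two smallest coordinates are equal, that is, the union of the segments joining
$o$ to the vertices. Let $\Lim$ be the set of limit points of
$\pi(n)=(\pi_1(n),\pi_2(n),\pi_3(n))$ as $n\to\infty$.
\end{nota}

The letters $c$ and $C$ denote positive constants which may change from line
to line, and $X\asymp Y$ means $cY\le X\le CY$.

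\section{The limit set of the posterior}\label{s:main}

\subsection{Main result}

\begin{defi}[Split priors]\label{d:split}
The prior $\mu$ splits at $t$ if there exist $\delta\in(0,t)$ and a finite
measure $\nu$ on $[0,\delta]$, whose support contains $0$, such that
\[
c\,\dd\tte\,\nu(\dd\tti)\le\mu(\dd\tte,\dd\tti)\le C\,\dd\tte\,\nu(\dd\tti)
\quad\text{on}\quad Q=[t-\delta,t+\delta]\times[0,\delta].
\]
We then write $F(y)=\nu([0,y])$ for $y\ge0$.
\end{defi}

A prior with a density which is continuous and positive at $(t,0)$ splits. So
does a prior under which $\gte$ has a density continuous and positive at $t$,
and $\gti$ is independent of $\gte$ with any law whose support contains $0$.

\begin{defi}\label{d:J}
For $y>0$, let $\kappa(y)$ be the least integer $k\ge1$ such that
\[
F\big(y+y/\sqrt k\big)\ge(1+\ee^{-k})\,F(y),
\]
with $\kappa(y)=\infty$ if there is none. Let
\[
J=\int_0^1\ee^{-4\kappa(y)}\,\frac{\dd y}{y}.
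\]
\end{defi}

\begin{theo}\label{t:main}
Assume that $\mu$ splits at $t$. Then the following holds almost surely.
\begin{itemize}
\item[(i)] If $F(0)>0$, then $\Lim=\{o\}$.
\item[(ii)] If $F(0)=0$ and $J<\infty$, then $\Lim=\Tri$. Moreover, the ratio
of the two smallest coordinates of $\pi(n)$ tends to $1$.
\item[(iii)] If $F(0)=0$ and $J=\infty$, then $\Lim=\Delta$.
\end{itemize}
\end{theo}

\subsection{Meaning of the definitions, and examples}

We first explain the exponent $4$ informally. Suppose that a short interval
near $y$ has prior mass $\ee^{-k}F(y)$. This interval raises the support for
$R_i$ appreciably when the standardized excess of pattern $i$ reaches
$z=\sqrt{2k}$, at a sequence length of order $k/y^2$. At that length, the
likelihood locates $\tti$ with relative precision $1/\sqrt k$, which is the
width used in Definition~\ref{d:J}. The three excesses sum to zero. Raising
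one tree requires excesses $(z,-z/2,-z/2)$, at a Gaussian cost $\ee^{-k}$.
Raising two trees requires $(z,z,-2z)$, which is twice as far from the origin
and costs $\ee^{-4k}$.

Say that $F$ is \emph{slowly varying} if $F(2y)/F(y)\to1$ as $y\to0$.
Proposition~\ref{p:fast} shows that case (iii) holds whenever $F$ is not
slowly varying, and in particular when $F(y)=O(y^a)$ for some $a>0$. This
covers exponential and gamma priors. It also covers the discrete prior and the
four densities of~\cite[Section~2.2]{F}, including the two which are not
tempered. The transition takes place among slowly varying priors.

\begin{prop}\label{p:ex}
Let $\gte$ be exponential and independent of $\gti$. For some $\beta>0$,
assume that
\[
\Prob(\gti\le y)=\exp\big(-(\log(1/y))^\beta\big),\qquad 0<y\le1 .
\]
\begin{itemize}
\item[(i)] Almost surely, $\Lim=\Tri$ if $\beta\le3/4$ and $\Lim=\Delta$ if
$\beta>3/4$.
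\item[(ii)] Let $\beta\le3/4$ and round $\gti$ up to the grid
$y_j=\exp(-j^{3/(4\beta)})$, $j\ge0$. The ratio of the new distribution
function to the old one tends to $1$ at zero, but now $\Lim=\Delta$ almost
surely.
\end{itemize}
\end{prop}

For every $\beta<1$, $\pi(n)$ tends to $o$ in probability, see
Remark~\ref{r:prob}. The transition at $3/4$ is therefore invisible in the
limit law.

We do not claim that every tempered prior splits. Some condition on the joint
law is needed, however, as the next example shows.

\begin{prop}\label{p:oval}
Let $\mu$ give mass proportional to $\ee^{-j}$ to the point
$\big(t+1/j,\,(j^3\log\log j)^{-1/2}\big)$, for $j\ge3$. Then $\Lim$ is almost
surely a closed topological disc contained in the interior of $\Delta$.
\end{prop}

\section{Two planar versions of Kolmogorov's test}\label{s:walk}

\begin{nota}
Let $m_n=n-N_0$ be the number of variable sites among the first $n$, and let
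$\tau_m$ be the position of the $m$th variable site. Let $\sigma=\sqrt2/3$.
Define $S(m)=(S_1(m),S_2(m),S_3(m))$ by requiring that pattern $i$ occur
$m/3+\sigma S_i(m)$ times among the first $m$ variable sites. Equip the plane
$H=\{s\in\mathbb R^3:s_1+s_2+s_3=0\}$ with the norm given by
$|s|^2=\frac23(s_1^2+s_2^2+s_3^2)$.
\end{nota}

The patterns of the variable sites are independent and uniform on $\{1,2,3\}$.
Hence $S$ is a centred random walk in $H$ with identity covariance, and it is
independent of the sequence $(m_n)$. Each $S_i(1)$ has variance $1$, and
$|s_i|\le|s|$ on $H$.

\begin{prop}\label{p:walk}
(1) Let $(h_m)$ be nondecreasing, with $h_m/\sqrt m\to\infty$ and
\[
\sum_m m^{-1}\exp(-2h_m^2/m)<\infty .
\]
Almost surely, for every large $m$, the two smallest coordinates of $S(m)$
belong to $[-3h_m,h_m]$.

(2) Let $\mathcal M$ be a set of positive integers. For $m\in\mathcal M$, let
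$a_m\in H$ and $r_m=1+|a_m|/\sqrt m$. If
\[
\sum_{m\in\mathcal M} m^{-1}\exp\big(-|a_m|^2/(2m)\big)=\infty,
\]
then $\liminf_{m\in\mathcal M}r_m|S(m)-a_m|/\sqrt m=0$ almost surely.
\end{prop}

The proof, in Appendix~\ref{a:walk}, uses the blocking and second moment
methods familiar from Kolmogorov's test~\cite{Er}. Fukai and
Uchiyama~\cite{FU} give a general Wiener test for the visits of a random walk
to a space-time set, and use it to strengthen the divergence half of
Kolmogorov's test. We need the explicit form (2), in which the points $a_m$
are arbitrary, because ours inherit the irregularity of the prior.

\section{Synopsis of the proof of Theorem~\ref{t:main}}\label{s:syn}

We begin by separating constant sites from variable sites. The factorization
is the one used in~\cite{SM,F}, written in exponential form.

\begin{nota}
On $Q$, use the coordinates $\theta=(x,y)$ given by $x=\tte-t$ and
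$y=8\sigma\tti/(\ee^{4t}-1)$. Let
\[
p=1-P_0,\qquad b=\sigma\log(P_1/P_2),\qquad \varphi(u)=\log\E\,\ee^{uS_1(1)},
\]
and let $p_*$ be the value of $p$ at $\theta=0$. With $m=m_n$, let
\[
\lambda_n(p)=\Big(\frac p{p_*}\Big)^m\Big(\frac{1-p}{1-p_*}\Big)^{n-m},
\qquad \ell_n(\theta)=\lambda_n(p)\,\ee^{-m\varphi(b)} .
\]
\end{nota}

From now on, $\nu$ and $F$ refer to the coordinate $y$. This change of scale
affects neither slow variation nor the finiteness of $J$. When $n$ is given,
we abbreviate $m_n$ to $m$ and $S_i(m_n)$ to $S_i$.

One has $3P_1/p=\ee^{2b/(3\sigma)-\varphi(b)}$ and
$3P_2/p=\ee^{-b/(3\sigma)-\varphi(b)}$. Hence the likelihood ratio of
$(R_i,\theta)$ to the star tree is exactly $\ell_n(\theta)\ee^{bS_i}$. The
formulas for $P_0,P_1,P_2$ show that, on $Q$,
\begin{equation}\label{e:local}
\partial p/\partial x\asymp1,\qquad b\asymp y,\qquad b=y\,(1+O(|\theta|)).
\end{equation}
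On bounded intervals, $\varphi(u)=u^2/2+O(|u|^3)$ and $\varphi(u)\asymp u^2$.
Write $\mathrm{KL}$ for the Kullback--Leibler divergence between Bernoulli
laws, and let $K(\theta)=\mathrm{KL}(p_*,p)+p_*\varphi(b)$. Then, on $Q$,
\begin{equation}\label{e:quad}
\begin{gathered}
\log\ell_n(\theta)=-nK(\theta)+O\big(|m-np_*|\,|\theta|\big),\\
K(\theta)\asymp(p-p_*)^2+b^2\asymp|\theta|^2 .
\end{gathered}
\end{equation}

\begin{lemm}\label{l:loc}
Assume only that $(t,0)$ is in the support of $\mu$. Almost surely, restricting
$\mu$ to $Q$ multiplies each $\pi_i(n)$ by $1+o(1)$, and
$\pi(n+1)-\pi(n)\to0$.
\end{lemm}

\begin{proof}
By \eqref{e:quad} and the law of large numbers,
$\ell_n\ee^{bS_i}\ge\exp(-Cn|\theta|^2-o(n))$ on $Q$. Its integral over any
neighbourhood of $(t,0)$ is thus at least $\ee^{-o(n)}$. Outside such a
neighbourhood, the pattern probabilities stay away from those of the star,
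because $\ee^{-4\tte}=1-4P_2$ and $\ee^{-4(\tte+\tti)}=P_0-P_1$. By Pinsker's
inequality, the likelihood ratio is eventually at most $\ee^{-cn}$ there.
Hence, on each tree, the posterior law of the branch lengths concentrates at
$(t,0)$. This proves the first claim.

Adding a site multiplies the integrated likelihood ratio of $R_i$ by the
posterior mean of a bounded function which is $1+O(|\theta|)$ on $Q$. This
proves the second claim.
\end{proof}

We therefore assume that $\mu$ is carried by $Q$. Let $\rho_n$ be the
probability measure proportional to $\ell_n\mu$. Then
\begin{equation}\label{e:post}
\pi_i(n)=\frac{L_n(S_i)}{L_n(S_1)+L_n(S_2)+L_n(S_3)},\qquad
L_n(s)=\int\ee^{bs}\,\dd\rho_n .
\end{equation}
The function $L_n$ is nondecreasing and log-convex, and $L_n(0)=1$. It depends
on the data through $m_n$ only, so it is independent of the walk $S$.

\begin{prop}\label{p:fast}
If $F$ is not slowly varying, then $F(0)=0$, $J=\infty$, and $\Lim=\Delta$
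almost surely.
\end{prop}

\begin{prop}\label{p:slow}
If $F$ is slowly varying, the following holds almost surely.
\begin{enumerate}
\item If $F(0)>0$, then $L_n(S_i)\to1$ for every $i$.
\item If $F(0)=0$, then $\limsup L_n(S_i)=\infty$ for every $i$.
\item If $F(0)=0$ and $J<\infty$, the two smallest of the numbers $L_n(S_i)$
tend to $1$.
\item If $F(0)=0$ and $J=\infty$, then $\Lim=\Delta$.
\end{enumerate}
\end{prop}

These two results give parts (i) and (iii) of Theorem~\ref{t:main} at once. In
case (ii), $F$ is slowly varying by Proposition~\ref{p:fast}. Part (3) of
Proposition~\ref{p:slow} gives the assertion on the ratio, hence
$\Lim\subset\Tri$. Parts (2) and (3) show that $\Lim$ contains the three
vertices. Since $\pi(n+1)-\pi(n)\to0$, the compact set $\Lim$ is connected.
The only connected subset of $\Tri$ containing the three vertices is $\Tri$,
and the theorem follows.

\section{Proofs of Propositions~\ref{p:fast} and~\ref{p:slow}}\label{s:proofs}

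As $\Lim$ is closed, proving $\Lim=\Delta$ amounts to proving that each fixed
interior point $w$ of $\Delta$ belongs to $\Lim$ almost surely. For such a
point, let $A_w=\max_iw_i/\min_iw_i$. The next lemma provides a target for the
walk.

\begin{lemm}\label{l:target}
Assume that $F(0)=0$. If $h\ge0$ and $L_n(h)\ge A_w$, there exists $a\in H$
such that $(L_n(a_i))_i$ is proportional to $w$, $\max_ia_i\le h$ and
$|a|\le2h$.
\end{lemm}

\begin{proof}
The function $L_n$ is an increasing bijection from $\mathbb R$ to
$(0,\infty)$. By continuity, there is $u>0$ such that the numbers
$a_i=L_n^{-1}(uw_i)$ sum to zero. The smallest one is nonpositive, so
$L_n(a_i)\le A_w$ and $a_i\le h$ for every $i$. These inequalities define a
triangle in $H$ whose vertices, the permutations of $(h,h,-2h)$, have norm
$2h$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:fast}}

There exists $\eta\in(0,1/2)$ such that
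\begin{equation}\label{e:jump}
F(r/2)\le(1-2\eta)F(r)\quad\text{for arbitrarily small }r>0 .
\end{equation}
In particular $F(0)=0$. Let $\lambda=(1+k^{-1/2})^{1/2}$ and
$N=\lceil\log2/\log\lambda\rceil=O(\sqrt k)$, where $k$ is fixed so large that
$(1+\ee^{-k})^N\le(1-2\eta)^{-1}$. For $r$ as in \eqref{e:jump}, one of the
points $u=\lambda^jr/2$, $0\le j<N$, satisfies
$F(\lambda u)\ge(1+\ee^{-k})F(u)$. By monotonicity, $\kappa\le k$ on
$[u/\lambda,u]$. Each such interval contributes at least
$\ee^{-4k}\log\lambda$ to $J$, hence $J=\infty$.

We turn to the limit set. The idea is to wait for the walk to return to the
origin, and then to choose a time horizon suited to the current posterior.

\smallskip\noindent\emph{Step 1: returns.}
Call $n$ a \emph{return} if $S(m_n)=0$ and $|m_n-np_*|\le\sqrt n$. The planar
walk $S$ has infinitely many zeros. Given $S$, the variable $\tau_m$ is a sum
of $m$ independent geometric variables with mean $1/p_*$. By the central limit
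theorem and the Hewitt--Savage law, $|m-p_*\tau_m|\le\sqrt m$ for infinitely
many zeros $m$ of $S$. Thus there are almost surely infinitely many returns.

Condition on the first $n$ sites, where $n$ is a large return. The constants
below depend neither on $n$ nor on these sites. By \eqref{e:quad},
\begin{equation}\label{e:gauss}
c\,\ee^{-Cn|\theta|^2}\le\ell_n(\theta)\le C\,\ee^{-cn|\theta|^2}.
\end{equation}

\smallskip\noindent\emph{Step 2: choice of a scale.}
Let $I(y)=\int_{-\delta}^\delta\ell_n(x,y)\,\dd x$ and
$G(r)=\int_{[0,r]}I\,\dd\nu$. Since $G(r)\sim I(0)F(r)$ as $r\to0$, there is
$r_0\le1/n$ with $G(r_0/2)\le(1-\eta)G(r_0)$. Let $r$ maximize the upper
semicontinuous function $G(r)/r$ on $[r_0,\infty)$. Then
\begin{equation}\label{e:peak}
G(ur)\le uG(r)\quad(u\ge1),\qquad G(r/4)\le(1-\eta)G(r).
\end{equation}
Indeed, if $r\ge2r_0$ then $G(r/2)\le G(r)/2$, and otherwise
$G(r/4)\le G(r_0/2)$.

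For fixed $r_1>0$ and large $n$, \eqref{e:gauss} gives
$G(r_1)\ge G(\infty)/2$, and maximality then gives $r\le2r_1$. Hence
$k=\lceil r^{-2}\rceil$ tends to infinity with $n$.

\smallskip\noindent\emph{Step 3: adding $k$ sites.}
Let $m'$ count the variable sites among the next $k$. With probability at
least $3/4$, $|m'-kp_*|\le\sqrt k$. Condition on such a value of $m'$. Then
$\ell_{n+k}=\ell_n\tilde\ell$, where $\tilde\ell$ satisfies \eqref{e:gauss}
with $k$ in place of $n$. Let
$\tilde I(y)=\int_{-\delta}^\delta\ell_{n+k}(x,y)\,\dd x$ and
$\omega=\min\{1,\sqrt{n/k}\}$. We claim that
\begin{equation}\label{e:ratio}
\tilde I(y)\le C\omega\,\ee^{-cky^2}I(y)\ \text{ for all }y,\qquad
\tilde I(y)\ge c\,\omega I(y)\ \text{ for }y\le r .
\end{equation}

Assume first that $k\le n$. The upper bound is immediate. For $y\le r$, one
has $I(y)\ge cn^{-1/2}\ee^{-Cnr^2}$, while the range $|x|>Br$ contributes at
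most $Cn^{-1/2}\ee^{-cB^2nr^2}$ to $I(y)$. As $nr^2\ge1$, this is at most
$I(y)/2$ for a large constant $B$. On $|x|\le Br$ one has $\tilde\ell\ge c$,
and the lower bound follows.

Assume now that $k>n$. For $y\le n^{-1/2}$, one has $I(y)\asymp n^{-1/2}$ and
$\tilde I(y)\le Ck^{-1/2}\ee^{-cky^2}$. For $y>n^{-1/2}$, use
$\tilde I(y)\le C\ee^{-cky^2}I(y)$ and
$\ee^{-cky^2/2}\le\ee^{-ck/(2n)}\le C\omega$. For $y\le r$, use
$\tilde I(y)\ge ck^{-1/2}$ and $I(y)\le Cn^{-1/2}$. This proves
\eqref{e:ratio}.

\smallskip\noindent\emph{Step 4: reaching the target.}
By \eqref{e:peak}, \eqref{e:ratio} and Definition~\ref{d:split},
$\int\ell_{n+k}\,\dd\mu\asymp\omega G(r)$. Writing $L=L_{n+k}$, the same
estimates give
\[
\rho_{n+k}(y>r/4)\ge c,\qquad L(B/r)\le C_B\quad\text{for every }B>0 .
\]
The first inequality shows that $L(h)\ge A_w$ for $h=B/r$ and a large constant
$B$. The second one gives $\log L(3h)\le C$. By convexity, $\log L$ has slope
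at most $C/h$ on $(-\infty,2h]$.

Take $a$ from Lemma~\ref{l:target} and let $\varepsilon\in(0,1)$. If
$|S(m_{n+k})-a|\le\varepsilon h$, then \eqref{e:post} shows that $\pi(n+k)$ is
within $C\varepsilon$ of $w$. Now $S(m_{n+k})$ is conditionally distributed as
$S(m')$, where $m'\asymp h^2$ is large, and $|a|\le2h$. By the central limit
theorem, which is uniform over discs, this event has conditional probability
at least $c_\varepsilon>0$.

For fixed $N$, let $E$ be the event that $\pi(n')$ is within $C\varepsilon$ of
$w$ for some $n'\ge N$. At every large return, the conditional probability of
$E$ is at least $3c_\varepsilon/4$. By L\'evy's zero-one law, $\Prob(E)=1$.
Hence $w\in\Lim$ almost surely. \qed

\subsection{Proof of Proposition~\ref{p:slow}}

In this subsection $F$ is slowly varying. Since $F(2y)\le2F(y)$ for small $y$
and $F$ is bounded,
\begin{equation}\label{e:potter}
F(uy)\le CuF(y)\qquad(u\ge1,\ y>0).
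\end{equation}

\begin{nota}
For real $m\ge1$ and $z\ge0$, let $F_m(v)=F(v/\sqrt m)$ and
\[
D_m=\int\ee^{-my^2/2}\,\nu(\dd y),\qquad
M_m(z)=\frac1{D_m}\int_{[0,\infty)}\ee^{zv-v^2/2}\,\dd F_m(v).
\]
When $F(0)=0$ and $A>1$, let $z_A(m)$ be the solution of $M_m(z)=A$.
\end{nota}

By \eqref{e:potter}, $D_m\asymp F_m(1)\ge cm^{-1/2}$. Slow variation gives
$F_m(1/\varepsilon)-F_m(\varepsilon)=o(D_m)$ for every $\varepsilon>0$. With
\eqref{e:potter}, this shows that $M_m(z)\to1$ for fixed $z$, hence
$z_A(m)\to\infty$. The probability measures $D_m^{-1}\ee^{-my^2/2}\nu(\dd y)$
decrease stochastically with $m$, so $\sqrt m\,z_A(m)$ is nondecreasing.

We need two lemmas. The first removes the external branch length. The second
relates $z_A$ to $J$.

\begin{lemm}\label{l:comp}
Assume that $n$ is large and that $|m_n-np_*|\le n^{0.51}$, which almost surely
holds eventually. For $|s|\le n^{0.51}$ and measurable $f$ with values in
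$[0,1]$, any two quantities $X,X'$ among
\[
\int f(y)\,\ee^{bs}\,\dd\rho_n,\quad
\frac1{D_m}\int f(y)\,\ee^{ys-my^2/2}\,\dd\nu,\quad
\frac1{D_m}\int f(y)\,\ee^{ys-m\varphi(y)}\,\dd\nu
\]
satisfy $X\le CX'+n^{-2}$. Moreover, for $0\le z\le(\log n)^2$,
\begin{gather}
c\,M_m(z)\le L_n(z\sqrt m)\le1+C\,(M_m(z)-1)+n^{-1},\label{e:LM}\\
(\log L_n)'(z\sqrt m)\le C(1+z)/\sqrt m.\label{e:slope}
\end{gather}
\end{lemm}

\begin{proof}
Let $Q_n=\{|x|\le n^{-0.4},\ y\le n^{-0.45}\}$. Outside $Q_n$, \eqref{e:quad}
gives $\ell_n\ee^{bs}\le\exp(-cn^{0.1})$. The other two integrands obey the
same bound for $y>n^{-0.45}$. On $Q_n$, \eqref{e:local} shows that
$bs-m\varphi(b)$, $ys-my^2/2$ and $ys-m\varphi(y)$ differ by $o(1)$.

Let $\hat p=m/n$. Then
$\lambda_n(p)=\lambda_n(\hat p)\ee^{-n\mathrm{KL}(\hat p,p)}$, with
$\mathrm{KL}(\hat p,p)\asymp(p-\hat p)^2$ and $\lambda_n(\hat p)\ge1$. For
$y\le n^{-0.45}$, the image of $\{|x|\le n^{-0.4}\}$ under $x\mapsto p(x,y)$
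contains $[\hat p-n^{-1/2},\hat p+n^{-1/2}]$, by \eqref{e:local}. Hence
\[
\int_{|x|\le n^{-0.4}}\lambda_n(p(x,y))\,\dd x\asymp
\lambda_n(\hat p)\,n^{-1/2}.
\]
Integrate this in $y$ and use Definition~\ref{d:split}. The case $f=1$, $s=0$
gives $\int\ell_n\,\dd\mu\asymp\lambda_n(\hat p)n^{-1/2}D_m\ge c/n$. Dividing
by this quantity gives the first assertion.

The lower bound in \eqref{e:LM} is the case $f=1$, since $M_m\ge1$. Taking
$f(y)$ proportional to $y$ yields
\[
L_n'(z\sqrt m)\le CM_m'(z)/\sqrt m+Cn^{-2}.
\]
Integration gives the upper bound in \eqref{e:LM}. Splitting the integral for
$M_m'$ at $v=4z$ and using \eqref{e:potter},
\[
M_m'(z)\le4zM_m(z)+D_m^{-1}\int v\,\ee^{-v^2/4}\,\dd F_m(v)\le4zM_m(z)+C .
\]
This gives \eqref{e:slope}.
\end{proof}

\begin{rema}\label{r:prob}
For fixed $z\ge0$, \eqref{e:LM} gives $L_n(z\sqrt m)\to1$, and convexity gives
$1\ge L_n(-z\sqrt m)\ge2-L_n(z\sqrt m)$. As $S(m)/\sqrt m$ is tight,
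$\pi(n)\to o$ in probability for every slowly varying $F$.
\end{rema}

\begin{lemm}\label{l:test}
Assume that $F(0)=0$ and let $A>1$. Then $\sum_mm^{-1}\ee^{-2z_A(m)^2}$ is
finite if and only if $J$ is finite.
\end{lemm}

\begin{proof}
Since $\sqrt m\,z_A(m)$ is nondecreasing,
$\ee^{-2z_A(m')^2}\le C\ee^{-2z_A(m)^2}+\ee^{-m}$ for $m\le m'\le m+1$. We may
therefore replace the series by
$J_A=\int_1^\infty\ee^{-2z_A(m)^2}\dd m/m$.

\smallskip\noindent\emph{If $J_A$ is finite, so is $J$.}
Suppose that $y=\sqrt{2k/m}$ satisfies $\kappa(y)=k$. Then the interval
$(\sqrt{2k},\sqrt{2k}+\sqrt2]$ has $\dd F_m$-mass at least
$\ee^{-k}F(y)\ge c\,\ee^{-k}D_m$. For $z=\sqrt{2k}+B/\sqrt k$ and $v$ in this
interval, $zv-v^2/2\ge k-1+B$. Thus $M_m(z)\ge A$ for a large constant $B$, and
$z_A(m)^2\le2k+C$. Applying this to the least such $k$ gives
\[
\sum_{k\ge1}\ee^{-4k}\,\1\big\{\kappa(\sqrt{2k/m})=k\big\}
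\le C\ee^{-2z_A(m)^2}.
\]
Integrate against $\dd m/m$ and put $y=\sqrt{2k/m}$ in the $k$th term. This
yields $J\le CJ_A$.

\smallskip\noindent\emph{If $J$ is finite, so is $J_A$.}
Let $m$ be large, $z=z_A(m)$, $k=\lceil z^2\rceil$ and
$\kappa_m(v)=\kappa(v/\sqrt m)$. By definition of $z$,
\begin{equation}\label{e:level}
\int g\,\dd F_m=(A-1)D_m,\qquad g(v)=(\ee^{zv}-1)\,\ee^{-v^2/2}.
\end{equation}
We use three estimates. First, $g\ge1$ on $[1,3z/2]$, so \eqref{e:level} gives
$F_m(3z/2)\le CD_m$. By \eqref{e:potter},
\[
F_m(v)\le C(1+|v-z|)\,D_m\qquad(v>0).
\]
Second,
\[
F_m(v+v/\sqrt k)-F_m(v)\le C\big(\ee^{-k}+\ee^{-\kappa_m(v)}\big)F_m(v).
\]
Indeed, if $\kappa_m(v)\ge2$, the inequality in Definition~\ref{d:J} fails for
the integer $\min\{k,\kappa_m(v)-1\}$, and if $\kappa_m(v)=1$ one uses
\eqref{e:potter}. Third, for $v<v'\le v+v/\sqrt k$,
\[
g(v')\le C\min\{1,zv\}\,\ee^{z^2/2-(v-z)^2/4},
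\]
because $g(v')=(1-\ee^{-zv'})\ee^{z^2/2-(v'-z)^2/2}$, and $v'-v\le1$ when
$v\le z$.

For each $v'>0$, the set $\{v:v<v'\le v+v/\sqrt k\}$ has $\dd v/v$-measure
$\log(1+k^{-1/2})\ge c/z$. Insert this in \eqref{e:level}, and apply Fubini's
theorem and the three estimates. Since $(z/v)\min\{1,zv\}\le2+4(v-z)^2$, we
obtain
\[
c\le\int_0^\infty\big(\ee^{z^2/2-k}+U(v)\big)\,\ee^{-(v-z)^2/8}\,\dd v,
\qquad U(v)=\ee^{z^2/2-\kappa_m(v)} .
\]
The term $\ee^{z^2/2-k}$ tends to zero. Hence, for a small constant $\eta>0$
and every large $m$,
\[
\int_{U\ge\eta}U(v)\,\ee^{-(v-z)^2/8}\,\dd v\ge\eta .
\]
Multiplying by $\ee^{-2z^2}=\ee^{-4\kappa_m(v)}U(v)^{-4}$ gives
\[
\ee^{-2z^2}\le C\int_{U\ge\eta}
\ee^{-4\kappa_m(v)}\,U(v)^{-3}\,\ee^{-(v-z)^2/8}\,\dd v .
\]
Write $\zeta=\sqrt{2\kappa_m(v)}$, so that $U=\ee^{(z^2-\zeta^2)/2}$. As
$(z-\zeta)^2\le|z^2-\zeta^2|$, one has $U^{-3}\le C\ee^{-(z-\zeta)^2}$ on
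$\{U\ge\eta\}$. Consequently
$U^{-3}\ee^{-(v-z)^2/8}\le C\ee^{-(v-\zeta)^2/16}$ on this set. Putting
$v=y\sqrt m$, we reach a bound which no longer involves $z$:
\[
\ee^{-2z_A(m)^2}\le C\int_0^\infty\ee^{-4\kappa(y)}
\exp\Big(-\tfrac1{16}\big(y\sqrt m-\sqrt{2\kappa(y)}\big)^2\Big)\sqrt m\,\dd y .
\]
The integral of the right side against $\dd m/m$ is at most
$C\int_0^\infty\ee^{-4\kappa(y)}\dd y/y$. This is finite, since $J<\infty$ and
$\kappa=\infty$ to the right of the support of $\nu$.
\end{proof}

We now prove the four parts of Proposition~\ref{p:slow}.

\begin{proof}[Proof of part (1)]
For $r>0$, consider the nonnegative martingale
\[
Z_m^r=\int_{(0,r]}\ee^{yS_i(m)-m\varphi(y)}\,\nu(\dd y).
\]
For $0<r'<r$, the law of large numbers gives $Z^r_m-Z^{r'}_m\to0$. By Fatou's
lemma, $\E(\lim_m Z^r_m)\le\nu((0,r'])$. Hence $Z^r_m\to0$ almost surely,
whatever the value of $F(0)$.

If $F(0)>0$, then $D_m\ge F(0)$. Lemma~\ref{l:comp} with $f=\1\{y>0\}$ shows
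that $\int_{y>0}\ee^{bs}\,\dd\rho_n\to0$, both for $s=S_i$ and for $s=0$.
Since $b=0$ on $\{y=0\}$, it follows that $L_n(S_i)\to1$.
\end{proof}

\begin{proof}[Proof of part (2)]
For small $r$, the martingale $Z_m=Z_m^r/F(r)$ starts at $1$, tends to $0$ and
satisfies $Z_{m+1}\le2Z_m$. Let $\vartheta$ be its first passage time above
$B>1$. Optional stopping gives $\Prob(\vartheta<\infty)\ge1/(2B)$. For
$m\le r^{-2}$, Jensen's inequality gives
$\E Z_m^2\le\sup_{y\le r}\ee^{m\varphi(2y)}\le C$. By Doob's inequality,
$\Prob(\vartheta\le r^{-2})\le C/B^2$.

For large $B$, the event $r^{-2}<\vartheta<\infty$ therefore has probability at
least $1/(4B)$. On this event $D_\vartheta\le CF(r)$, so $Y_\vartheta\ge cB$,
where
\[
Y_m=D_m^{-1}\int\ee^{yS_i(m)-m\varphi(y)}\,\nu(\dd y).
\]
Letting $r\to0$ gives $\Prob(\limsup Y_m\ge cB)\ge1/(4B)$. By the
Hewitt--Savage law, this probability is $1$. As $B$ is arbitrarily large,
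$\limsup Y_m=\infty$, and Lemma~\ref{l:comp} with $f=1$ concludes.
\end{proof}

\begin{proof}[Proof of part (3)]
Let $\varepsilon>0$ and $h_m=\sqrt m\,\min\{z_{1+\varepsilon}(m),\log m\}$. By
Lemma~\ref{l:test}, Proposition~\ref{p:walk}(1) applies, so the two smallest
coordinates of $S(m)$ eventually lie in $[-3h_m,h_m]$. By \eqref{e:LM},
$L_n(h_m)\le1+C\varepsilon$ for large $n$, with $C$ independent of
$\varepsilon$. By convexity,
\[
L_n(-3h_m)\ge4L_n(0)-3L_n(h_m)\ge1-3C\varepsilon .
\]
Since $L_n$ is nondecreasing, the claim follows.
\end{proof}

\begin{proof}[Proof of part (4)]
Fix $w$ in the interior of $\Delta$ and condition on the whole sequence
$(m_n)$. This fixes the functions $L_n$ and leaves the law of $S$ unchanged.
Let $A$ be a large constant and let $\mathcal M$ be the set of large $m$ such
that $z_A(m)\le\log m$. For $m\in\mathcal M$ and $n=\tau_m$, \eqref{e:LM} gives
$L_n(z_A(m)\sqrt m)\ge A_w$. Lemma~\ref{l:target} then provides a target $a_m$
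with $|a_m|^2/(2m)\le2z_A(m)^2$.

The series in Lemma~\ref{l:test} diverges, and the indices outside
$\mathcal M$ contribute a finite amount to it. Hence
Proposition~\ref{p:walk}(2) applies. For $\varepsilon\in(0,1)$, there are almost
surely infinitely many $m\in\mathcal M$ with
$|S(m)-a_m|\le\varepsilon\sqrt m/r_m$. For these $m$, all coordinates of $S(m)$
and $a_m$ are at most $r_m\sqrt m$, and $r_m\le1+2\log m$. By \eqref{e:slope}
and convexity,
\[
|\log L_n(S_i(m))-\log L_n(a_{m,i})|\le C\varepsilon,\qquad i=1,2,3 .
\]
Thus $\pi(\tau_m)$ is within $C\varepsilon$ of $w$, and $w\in\Lim$.
\end{proof}

\appendix

\section{Proofs of Propositions~\ref{p:ex} and~\ref{p:oval}}\label{a:ex}

\subsection{Proof of Proposition~\ref{p:ex}}

Here we use the original scale, so that $F(y)=\Prob(\gti\le y)$ near zero.

(i) If $\beta\ge1$, then $F$ is not slowly varying and
Proposition~\ref{p:fast} applies. Let $\beta<1$ and let $u=\log(1/y)$ be large.
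Uniformly in $k\ge1$,
\[
F(y+y/\sqrt k)/F(y)-1\asymp u^{\beta-1}/\sqrt k .
\]
Hence $\sqrt{\kappa(y)}\,\ee^{-\kappa(y)}\asymp u^{\beta-1}$ and
$\kappa(y)\asymp\log u$. Thus $J$ converges together with
$\int^\infty u^{4\beta-4}(\log u)^{-2}\,\dd u$, that is, exactly when
$\beta\le3/4$.

(ii) The new distribution function equals $F(y_{j+1})$ on $[y_{j+1},y_j)$.
Since $F(y_j)=\exp(-j^{3/4})$, one has
\[
\varepsilon_j=F(y_j)/F(y_{j+1})-1\asymp j^{-1/4},
\]
and the two distribution functions are equivalent at zero. For large $j$, let
$k_j=\lceil\log(1/\varepsilon_j)\rceil$. For the new prior, $\kappa\le k_j$ on
$[y_j/(1+k_j^{-1/2}),y_j)$. These intervals are disjoint because
$y_j/y_{j+1}\ge\ee$. The $j$th one contributes at least
$c\,\varepsilon_j^4/\sqrt{k_j}\ge c/(j\sqrt{\log j})$ to $J$, hence $J=\infty$.
\qed

\subsection{Proof of Proposition~\ref{p:oval}}

Formulas \eqref{e:local}--\eqref{e:post} and Lemma~\ref{l:loc} do not use
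splitting, so they apply with any $\delta\in(0,t)$. Let $\theta_j$ be the $j$th
atom. Its second coordinate is $o(1/j)$, hence $K(\theta_j)\sim\gamma/j^2$ for
some $\gamma>0$. Almost surely, for $s=0$ and for $s=S_i$,
\[
\log\big(\ee^{-j}\ell_n(\theta_j)\ee^{b(\theta_j)s}\big)
=-j-nK(\theta_j)+O(\sqrt n\log n/j).
\]
For $j\le n^{1/4}$ this is at most $-c\sqrt n$. For $j>n^{1/4}$ it equals
$-(1+o(1))(j+\gamma n/j^2)$, uniformly in $j$. The minimum of $j+\gamma n/j^2$
is of order $n^{1/3}$ and is attained at $j_n=(2\gamma n)^{1/3}$. Hence, for
each $\varepsilon>0$, the atoms with $|j/j_n-1|>\varepsilon$ carry a vanishing
fraction of $\int\ell_n\ee^{bs}\,\dd\mu$.

For the other atoms, \eqref{e:local} gives $b(\theta_j)=(1+O(\varepsilon))b_n$,
where $b_n$ is a fixed positive multiple of $(n\log\log n)^{-1/2}$. By the
multivariate law of the iterated logarithm~\cite{Fi}, the sequence
$S(m)/\sqrt{2m\log\log m}$ is almost surely bounded and its limit set is the
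closed unit disc of $H$. Therefore $\log L_n(S_i)=b_nS_i+o(1)$, and $\Lim$ is
the image of a closed disc of positive radius under
$s\mapsto(\ee^{s_i}/\sum_j\ee^{s_j})_i$. This map is a homeomorphism from $H$
onto the interior of $\Delta$. \qed

\section{Proof of Proposition~\ref{p:walk}}\label{a:walk}

We use the following consequence of Einmahl's theorem~\cite{Ei}. A centred
random walk $S$ in a Euclidean space, with bounded steps and identity
covariance, can be coupled with a standard Brownian motion $W$ so that
$|S(m)-W(m)|=o(m^{1/4})$ almost surely.

\subsection{Proof of part (1)}

Replacing $h_m$ by $\min\{h_m,\sqrt m\log m\}$ preserves the hypotheses, so
assume that $h_m\le\sqrt m\log m$. Starting from a large integer $n_0$, define
\[
z_j=h_{n_j}/\sqrt{n_j},\qquad n_{j+1}=n_j+\lceil n_j/z_j^2\rceil\le2n_j .
\]
Since $h$ is nondecreasing,
$n_j/z_j^2\le4n_{j-1}/z_{j-1}^2\le4(n_j-n_{j-1})$. Thus the intervals
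$(n_j-n_j/(4z_j^2),n_j]$ are disjoint. On the $j$th one, $h_m^2/m\le z_j^2+1$.
The hypothesis therefore implies
\begin{equation}\label{e:blocks}
\sum_jz_j^{-2}\ee^{-2z_j^2}<\infty .
\end{equation}

Let $h'_j=h_{n_j}-\sqrt{n_j}/z_j$ and $z'_j=h'_j/\sqrt{n_{j+1}}$, so that
$(z'_j)^2=z_j^2+O(1)$. Suppose that the conclusion fails at some
$m\in[n_j,n_{j+1}]$ with $j$ large. By the coupling, at some time before
$n_{j+1}$, either one coordinate of $W$ is at most $-3h'_j$, or two coordinates
are at least $h'_j$. The first event has probability at most
$3\exp(-9(z'_j)^2/2)$.

For the second event, the cone $\{s\in H:s_1\ge h'_j,\ s_2\ge h'_j\}$ has
opening angle $60^\circ$. By the strong Markov property, the probability that
$W$ enters it before time $n_{j+1}$ is at most six times the probability that
it contains $W(n_{j+1})$. For $u=z'_j(1,1,-2)+(v_1,v_2,-v_1-v_2)$,
\[
|u|^2/2\ge2(z'_j)^2+2z'_j(v_1+v_2).
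\]
Integrating over $v_1,v_2\ge0$ bounds the latter probability by
$Cz_j^{-2}\ee^{-2z_j^2}$. The other two cones are symmetric. Now
\eqref{e:blocks} and the Borel--Cantelli lemma conclude. \qed

\subsection{Proof of part (2)}

The indices with $r_m>1+\log m$ contribute a finite amount to the series, and
we discard them. It then suffices to prove the result for $W$. Fix
$\varepsilon\in(0,1)$. For $m\in\mathcal M$, let $B_m$ be the disc with centre
$a_m/\sqrt m$ and radius $\varepsilon/r_m$, and let
\[
E_m=\{W(m)/\sqrt m\in B_m\},\qquad e_m=\exp(-(r_m-1)^2/2).
\]
For $u\in B_m$, one has $|u|\le r_m$ and $\ee^{-|u|^2/2}\asymp e_m$. Hence
$\Prob(E_m)\asymp e_m/r_m^2$, with constants depending on $\varepsilon$. All
sums being over $\mathcal M$, let
\[
V_N=\sum_{m\le N}\frac{r_m^2}m\1_{E_m},\qquad
\Sigma_N=\sum_{m\le N}\frac{e_m}m .
\]
Then $\E V_N\asymp\Sigma_N\to\infty$. We claim that
$\E V_N^2\le C(\Sigma_N^2+\Sigma_N)$.

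By symmetry, consider pairs $(k,l)$ with $r_k\le r_l$. Let
\[
\varrho=\sqrt{\min\{k,l\}/\max\{k,l\}},\qquad g=(1-\varrho)/(1+\varrho).
\]
For $k\ne l$, the pair $(W(k)/\sqrt k,W(l)/\sqrt l)$ has density
$(2\pi)^{-2}(1-\varrho^2)^{-1}\ee^{-q(u,u')}$, where
\[
q(u,u')=\frac{|u|^2-2\varrho\langle u,u'\rangle+|u'|^2}{2(1-\varrho^2)}
=\frac{|u|^2+|u'|^2}4+\frac{g|u+u'|^2}8+\frac{|u-u'|^2}{8g}.
\]
If $\varrho\,r_kr_l\le1/2$, the first expression gives
$\Prob(E_k\cap E_l)\le C\,\Prob(E_k)\Prob(E_l)$. These pairs contribute at most
$C\Sigma_N^2$.

For the other pairs, the second expression and $g\le1$ give
\[
q(u,u')\ge\Big(\frac14+\frac g8\Big)(|u|^2+|u'|^2)+\frac{|u-u'|^2}{16g}.
\]
Bound the first term from below on $B_k\times B_l$, then integrate over
$u'\in H$ and $u\in B_k$. Since $1-\varrho^2\ge g$,
\[
\Prob(E_k\cap E_l)\le Cr_k^{-2}\sqrt{e_ke_l}\;\ee^{-gr_l^2/16}.
\]
This also holds for $k=l$. The function $r^2\ee^{-(r-1)^2/4}$ is eventually
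decreasing, so $r_l^2\sqrt{e_l}\le Cr_k^2\sqrt{e_k}$. Hence the pair $(k,l)$
contributes at most
\[
C\,\frac{e_k}k\cdot\frac{r_k^2}l\,\ee^{-gr_l^2/16}.
\]

It remains to bound the sum over $l$ of the second factor. If $k/4\le l\le4k$,
then $g\ge c|l-k|/k$. As $r_l\ge r_k$, these indices give at most
$C(r_k^2/k)(1+k/r_k^2)\le C$. For the remaining indices, $g\ge1/3$ and
\[
r_k^2\,\ee^{-gr_l^2/16}\le C/(r_kr_l)\le2C\varrho,
\]
while $\sum_l\varrho/l\le4$. This proves the claim.

By the Paley--Zygmund inequality, $V_N\to\infty$ with positive probability.
Thus infinitely many $E_m$ occur with positive probability, hence almost surely
by the Hewitt--Savage law. Since $\varepsilon$ is arbitrary, the proof is
complete. \qed

\end{document}
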